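# The exact order of convergence of the optimised combination technique for fitting multidimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimised combination technique (opticom) fits scattered data by a linear combination of least squares solutions on small anisotropic grids, with coefficients computed from the data. It was introduced to recover the accuracy of the sparse grid solution when the classical coefficients fail. We determine its order of convergence in every dimension, up to logarithmic factors, and show that no choice of coefficients does better. The order is an explicit function of the dimension and of the mixed Hölder smoothness $\beta\in[0,2]$ of the data density. For $\beta<2$ it lies strictly between the orders of the classical technique and of the sparse grid solution, and for $\beta=0$ the full curse of dimensionality returns. Random sampling is a second obstruction. For $m$ exact values at uniformly distributed points the best rate of a combination is $m^{-2/\min(d,5)}$, whereas the sparse grid solution attains $m^{-2}$.

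**AMS subject classification:** 62G08, 65D10, 41A25, 41A63

**Key words:** sparse grids, optimised combination technique, regression, convergence rates, lower bounds

## 1 Introduction

In this paper we determine how well a function of $d\ge2$ variables can be reconstructed from scattered data by combining least squares fits on anisotropic grids. Garcke, Griebel and Thess [8] proposed this use of the sparse grid combination technique [11]. At level $n$ it needs only independent problems with $O(2^n)$ unknowns each. One hopes for the accuracy of the sparse grid solution, which for functions with square integrable mixed second derivatives is $h_n^2$, $h_n=2^{-n}$, up to logarithms.

Garcke and Hegland [9] studied the method with a gradient penalty. They observed that it can diverge, and attributed this to the irregular and random positions of the data. Their remedy was the opticom of Hegland [12] and Hegland, Garcke and Challis [13], which chooses the coefficients by minimising the regression functional. It performs well in experiments [7, 9]. This leaves open whether the optimal coefficients restore the accuracy of the sparse grid, and if not, how much of it they restore.

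The existing theory does not answer this. The bounds in [13] are expressed through angles between the partial spaces. Convergence rates for regression are due to Bohn and Griebel [3] and Bohn [2], but they concern the solution in the whole sparse grid space. For differential equations, Pflaum and Zhou [15], Reisinger [16] and Griebel and Harbrecht [10] analyse the classical coefficients under regularity assumptions, and Muñoz-Echániz and Reisinger [14] raise the order with other fixed coefficients. We know of no earlier lower bound that separates all combinations, including those depending on the data, from the sparse grid rate.

Let the density of the data have mixed Hölder smoothness $\beta\in[0,2]$, and define $\gamma$ by

$$\frac1\gamma=\frac12+\frac{2-\beta}{2\tau}\sum_{j=0}^{d-2}\Big(1-\frac\beta\tau\Big)^j,\qquad \tau=2+\min(\beta,1).\tag{1}$$

We prove the following worst case rates in $L_2$, up to logarithmic factors. Each entry of the last column is both an upper bound for the opticom and a lower bound for every linear combination of the partial solutions.

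| Data | Sparse grid solution | Opticom and best combination |
|---|---|---|
| infinitely many (Theorem 1) | $h_n^2$ | $h_n^\gamma$ |
| $m$ noisy values (Theorem 2) | $m^{-2/5}$ | $m^{-\gamma/(2\gamma+1)}$ |
| $m$ exact values, uniform density (Theorem 3) | $m^{-2}$ | $m^{-2/\min(d,5)}$ |

The first lower bound holds for every value of the regularisation parameter. The last two rows concern fits without penalty, on grids with logarithmically oversampled cells.

Without penalty the classical coefficients have order exactly $\beta$, and $\beta<\gamma<2$ whenever $\beta<2$. The optimal coefficients thus improve the order, but cannot restore it. For $\beta=0$ one has $\gamma=2/d$, the order of a single isotropic grid. The rate for noisy data is then $m^{-2/(4+d)}$, which is Stone's rate [18] for functions without mixed smoothness. For $\beta=1$ one has $\gamma=3/2$ in two dimensions and $\gamma=9/7$ in three.

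The upper bound comes from a combination formula whose index set is bounded by a permutohedron. For the lower bound we construct a density under which a grid that resolves the first $j-1$ variables, but not the $j$-th, produces a spurious term. The main work is to show that these terms cannot be cancelled, even by arbitrarily large coefficients.

## 2 Least squares regression and combinations of partial solutions

This section fixes the problem and the methods, and collects some facts on uniform grids.

### 2.1 The regression problem

Let $\Omega=[0,1]^d$, with $L_2$ norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. The points $\underline x_1,\dots,\underline x_m$ are drawn independently from a density $\rho$, and $y_s=f(\underline x_s)+\varepsilon_s$. The regression functional and, up to a constant, its limit for $m\to\infty$ are

$$R(v)=\frac1m\sum_{s=1}^m(v(\underline x_s)-y_s)^2+\lambda\|\nabla v\|^2,\qquad J(v)=\int_\Omega\rho\,(v-f)^2+\lambda\|\nabla v\|^2 .$$

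Their minimisers in a finite dimensional space $V$ are denoted by $\hat f_V$ and $f_V$.

Let $\mathcal F$ be the set of $f$ with $\|\partial^{\underline r}f\|\le1$ for all $\underline r\in\{0,1,2\}^d$. Let $\mathcal D_0$ be the set of probability densities with $1/2\le\rho\le2$. For $0<\beta\le2$, the class $\mathcal D_\beta$ consists of the continuous $\rho\in\mathcal D_0$ with

$$\Big|\prod_{i\in S}\delta_{i,h_i}^{\lceil\beta\rceil}\rho\Big|\le\prod_{i\in S}h_i^\beta,\qquad\emptyset\ne S\subset\{1,\dots,d\},\tag{2}$$

wherever the left side is defined. Here $\delta_{i,h}$ is the difference with step $h>0$ in $x_i$. We put $\alpha=\min(\beta,1)$, so that $\tau=2+\alpha$.

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $d$ and $\beta$, and $a\asymp b$ if also $b\lesssim a$. We write $a\lessapprox b$ for $a\le Cn^Cb$. In Section 4, $\log m$ takes the place of $n$ in this notation. Both $n$ and $m$ are assumed sufficiently large.

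### 2.2 Combination technique and opticom

Let $V_l$ be the continuous piecewise linear functions on $[0,1]$ with mesh size $2^{-l}$, $l\ge0$. Let $\mathcal I_l$ be the nodal interpolation and $Q_l$ the $L_2$ projection onto $V_l$. Put $Q_{-1}=0$ and $D_l=Q_l-Q_{l-1}$, and let $W_l$ be the range of $D_l$. Multi-indices denote tensor products, $|\underline l|=\sum_il_i$, and a superscript $(i)$ means action in $x_i$. The vector $\underline e_S$ is the indicator of a set $S$ of directions.

The sparse grid space is $V_n^s=\bigoplus_{|\underline p|\le n}W_{\underline p}$. The minimisers of $J$ in $V_{\underline l}$ and $V_n^s$ are the partial solution $f_{\underline l}$ and the sparse grid solution $f_n^s$.

A combination is a finite sum $\sum c_{\underline l}f_{\underline l}$. For any family $(u_{\underline l})$, summation by parts gives

$$\sum_{\underline l}c_{\underline l}u_{\underline l}=\sum_{\underline p}w(\underline p)\,\Delta_{\underline p}u,\qquad w(\underline p)=\sum_{\underline l\ge\underline p}c_{\underline l}.\tag{3}$$

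Here $\Delta_{\underline p}$ is the mixed backward difference, with entries below the lowest level set to zero. For the classical coefficients, $w$ is the indicator of $\{|\underline p|\le n\}$.

As in [9], the opticom $f_n^o$ minimises $J$ over the span of the $f_{\underline l}$ with $n-d<|\underline l|\le n$. It is the projection of $f_n^s$ onto this span in the energy norm of $J$. If that norm is uniformly equivalent to $\|\cdot\|$ on $V_n^s$, then every $g$ in the span satisfies

$$\|f-f_n^o\|\lesssim\|f-g\|+\|f-f_n^s\|.\tag{4}$$

The same holds for $\hat f_{\underline l}$, $\hat f_n^s$ and $\hat f_n^o$, defined with $R$ in place of $J$.

### 2.3 Projections on uniform grids

We use the standard estimates

$$\|(I-Q_l)u\|\lesssim4^{-l}\|u''\|,\qquad \|v'\|\lesssim2^l\|v\|,\qquad\|v\|_\infty^2\lesssim2^l\|v\|^2\qquad(v\in V_l)$$

and their tensor products. In particular, $\|D_{\underline p}f\|\lesssim4^{-|\underline p|}$ for $f\in\mathcal F$.

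Let $u$ be continuous, and quadratic on each cell of level $l$. Bound $\|u-Q_lu\|$ below by the error of the cellwise best linear approximation, and $\|u-Q_{l+1}u\|$ above by the interpolation error. With $u''$ taken cellwise this gives

$$\|D_{l+1}u\|^2\ge\Big(\frac1{720}-\frac1{1920}\Big)16^{-l}\|u''\|^2.\tag{5}$$

For a fixed smooth $u$ the same argument gives (5) with a factor $1-o(1)$ as $l\to\infty$.

Let $Lu=-u''$ with Neumann boundary conditions, and define $L_l$ on $V_l$ by $\langle L_lu,v\rangle=\langle u',v'\rangle$. Testing with hat functions shows that, for $\phi_j(x)=\cos\pi jx$ and $\xi=\pi j2^{-l}$,

$$Q_l\phi_j=\frac{3}{2+\cos\xi}\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2\mathcal I_l\phi_j,\qquad L_lQ_l\phi_j=\mu_l(j)Q_l\phi_j,\qquad\mu_l(j)=6\cdot4^l\,\frac{1-\cos\xi}{2+\cos\xi}.\tag{6}$$

For all $j$ one has $\mu_l(j)\lesssim j^2$ and $|\mu_l(j)-\pi^2j^2|\lesssim4^{-l}j^4$. For $j\le2^l$ one has $\mu_l(j)\asymp j^2$.

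## 3 Asymptotics for infinitely many data

### 3.1 An error bound for arbitrary coefficients

We first estimate how strongly the density couples different levels.

**Lemma 1.** *Let $\rho\in\mathcal D_\beta$ and $u,v\in L_2(\Omega)$, and let $k_i\le l_i$ for $i\in S$. Suppose that for each $i\in S$, as functions of $x_i$, one of $u,v$ lies in $V_{k_i}$ and the other is orthogonal to $V_{l_i}$. Then*

$$|\langle\rho u,v\rangle|\lesssim\|u\|\|v\|\prod_{i\in S}2^{-\beta(l_i-k_i)-\alpha k_i}.$$

*This also holds for any continuous $\rho$ with $\|\rho\|_\infty\lesssim1$ which satisfies (2) up to a constant.*

*Proof.* The case $\beta=0$ is trivial. In one variable, let $v\in V_k$ and $u\perp V_l$, and put $\omega=(x-a)(x-b)$ on each cell $[a,b]$ of level $l$. Then

$$\int\rho uv=\int u\,(I-\mathcal I_l)(\rho v)=\int(\rho-\mathcal I_l\rho)\,uv+\int\omega\,(\mathcal I_l\rho)'\,uv'.$$

Apply this in each direction of $S$, exchanging $u$ and $v$ where necessary. Consider the term in which the second integral is chosen in the directions $T\subset S$. Its coefficient satisfies

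$$\Big\|\prod_{i\in T}\omega_i\partial_i\mathcal I^{(i)}_{l_i}\prod_{i\in S\setminus T}(I-\mathcal I^{(i)}_{l_i})\rho\Big\|_\infty\lesssim\prod_{i\in T}2^{-(1+\alpha)l_i}\prod_{i\in S\setminus T}2^{-\beta l_i}.$$

For $\beta\le1$ this is immediate from (2). For $\beta>1$, (2) bounds the hierarchical increment of $\rho$ with levels $(p_i)_{i\in S}$ by $C\prod2^{-\beta p_i}$. One sums over $p_i>l_i$ for $i\notin T$, and over $p_i\le l_i$ with a factor $2^{p_i}$ for $i\in T$.

By the inverse inequality, direction $i$ contributes $2^{-\beta l_i}+2^{k_i-(1+\alpha)l_i}$ in total. Since $\alpha\le\beta\le1+\alpha$, the claim follows. □

Bounding mixed differences of Galerkin solutions is the approach of [10, 15]. Here we need the exact weights, including a gain in one distinguished direction.

**Proposition 1.** *Let $\lambda=0$, $f\in\mathcal F$ and $\rho\in\mathcal D_\beta$. Every combination satisfies*

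$$\Big\|f-\sum c_{\underline l}f_{\underline l}\Big\|\lesssim\sum_{\underline p}|1-w(\underline p)|\,4^{-|\underline p|}+\sum_{i=1}^d\sum_{\underline p}|w(\underline p)-w(\underline p+\underline e_i)|\,2^{-\tau p_i-\beta(|\underline p|-p_i)}.$$

*Proof.* The Galerkin equation is $Q_{\underline l}\rho f_{\underline l}=Q_{\underline l}\rho f$. Hence $f_{\underline l}=Q_{\underline l}f+\sum_iv^i_{\underline l}$, where $v^i_{\underline l}\in V_{\underline l}$ solves

$$Q_{\underline l}\rho v_{\underline l}^i=g^i_{\underline l}:=\sum_{\underline p:\ p_i>l_i,\ p_t\le l_t\ (t<i)}Q_{\underline l}\rho D_{\underline p}f .$$

By (3), the terms $Q_{\underline l}f$ give the first sum of the claim.

Fix $i$ and $l_i=q$, and take mixed differences $\Delta$ in the other directions only. Put $u_{\underline l}=\Delta_{\underline l}v^i$. By (3) in these directions, $u_{\underline p}$ enters the combination with the factor $w(\underline p)-w(\underline p+\underline e_i)$. It therefore suffices to bound

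$$b_{\underline l}=2^{\tau q+\beta(|\underline l|-q)}\|u_{\underline l}\|$$

uniformly. For $\beta=0$ this follows from $\|v^i_{\underline l}\|\le2\|g^i_{\underline l}\|\lesssim4^{-q}$.

Let $\beta>0$. In the contribution of $D_{\underline p}f$ to $\Delta_{\underline l}g^i$, the operator in direction $t\ne i$ is $D_{l_t}$ if $p_t<l_t$. Otherwise it is an orthogonal projection or zero. Lemma 1, used in direction $i$ and in the directions with $p_t<l_t$, gives

$$\|\Delta_{\underline l}g^i\|\lesssim2^{-\alpha q}4^{-q}\prod_{t\ne i}\Big(\sum_{p<l_t}2^{-\beta(l_t-p)-\tau p}+4^{-l_t}\Big)\lesssim2^{-\tau q-\beta(|\underline l|-q)}.$$

Now insert $v^i_{\underline l}=\sum_{\underline k\le\underline l,\,k_i=q}u_{\underline k}$ into the equation and take differences. This gives

$$Q_{\underline l}\rho u_{\underline l}=\Delta_{\underline l}g^i-\sum_{\underline k\le\underline l,\ k_i=q,\ \underline k\ne\underline l}Q_{\underline l}\prod_{t:\,k_t<l_t}D^{(t)}_{l_t}\,\rho u_{\underline k}.$$

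By Lemma 1, with the same range of summation,

$$b_{\underline l}\le C+C\sum_{\underline k}b_{\underline k}\prod_{t:\,k_t<l_t}2^{-\alpha k_t}.$$

Choose $M$ with $C((1+1/M)^d-1)\le1/2$, and put $a(l)=\prod_{r<l}(1+M2^{-\alpha r})$. Then $\sum_{k<l}2^{-\alpha k}a(k)\le a(l)/M$, and induction gives $b_{\underline l}\le2C\prod_{t\ne i}a(l_t)$. This is bounded because $\alpha>0$. □

### 3.2 Choice of the index set

Proposition 1 asks for a $w$ that changes in direction $i$ only where $p_i$ is large enough. Truncated combination techniques [1, 4] impose a single minimal level. We use a sequence of thresholds. Put

$$\kappa_1=\frac\gamma2,\qquad\kappa_j=\gamma\,\frac{2-\beta}{2\tau}\Big(1-\frac\beta\tau\Big)^{j-2}\quad(2\le j\le d).$$

These numbers are non-increasing, their sum is one by (1), and

$$\tau\kappa_j+\beta(\kappa_1+\dots+\kappa_{j-1})=\gamma,\qquad2\le j\le d.\tag{7}$$

Round each $\kappa_jn$ down, and then add one to the first few. This gives integers $k_1\ge\dots\ge k_d\ge0$ with sum $n$. With $n_j=k_1+\dots+k_j$ and $\underline p(S)=\sum_{i\in S}p_i$, define

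$$\mathcal P=\{\underline p\in\mathbb N_0^d:\ \underline p(S)\le n_{|S|}\text{ for all }S\},\qquad c_{\underline l}=\sum_S(-1)^{|S|}\mathbf 1_{\mathcal P}(\underline l+\underline e_S).\tag{8}$$

Then $w=\mathbf 1_{\mathcal P}$. The top face of $\mathcal P$ is the permutohedron of $\underline k$. For $\beta=2$ the set $\mathcal P$ is the classical simplex, and for $\beta=0$ it is a cube up to rounding.

The $c_{\underline l}$ form the Möbius function of a polymatroid, a known object in combinatorics; see [17] and the references there. We prove the one property of it that we need.

**Proposition 2.** *The coefficients (8) vanish unless $n-d<|\underline l|\le n$. For $f\in\mathcal F$, $\rho\in\mathcal D_\beta$ and $0\le\lambda\le16^{-n}$,*

$$\Big\|f-\sum c_{\underline l}f_{\underline l}\Big\|\lessapprox2^{-\gamma n},\qquad\|f-f_n^s\|\lessapprox4^{-n}.$$

*Proof.* Clearly $c_{\underline l}=0$ for $|\underline l|>n$. Let $|\underline l|\le n-d$. The function $\varphi(T)=n_{|T|}-\underline l(T)-|T|$ is submodular, and $\varphi(\{1,\dots,d\})\ge0=\varphi(\emptyset)$. So it has a minimiser $T_0$ which omits some direction $i$.

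Let $i\notin S$ and $\underline l+\underline e_S\in\mathcal P$, that is, $\varphi(T)\ge-|T\setminus S|$ for all $T$. If $\underline l+\underline e_S+\underline e_i\notin\mathcal P$, equality holds for some $T\ni i$. Then $\varphi(T\cap T_0)>\varphi(T)$, and submodularity gives $\varphi(T\cup T_0)<\varphi(T_0)$, a contradiction. As $\mathcal P$ is downward closed, the terms in (8) thus cancel in pairs.

Next let $\lambda=0$. If $\underline p\notin\mathcal P$ then $|\underline p|>k_1$, so the first sum in Proposition 1 is $\lessapprox2^{-\gamma n}$.

Suppose $\underline p\in\mathcal P$ and $\underline p+\underline e_i\notin\mathcal P$. Then $\underline p(S)=n_j$ for some $S\ni i$ with $|S|=j$. Since $\underline p(S\setminus\{i\})\le n_{j-1}$, we have $p_i\ge k_j$. Hence

$$(\tau-\beta)p_i+\beta|\underline p|\ge\tau k_j+\beta n_{j-1}\ge\gamma n-C,$$

by (7) for $j\ge2$ and by $\tau\ge2$ for $j=1$. This bounds the second sum. The bound for $f_n^s$ follows from $\|D_{\underline p}f\|\lesssim4^{-|\underline p|}$.

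Finally, let $V\subset V_n^s$, and let $v$ and $v+e$ be the minimisers in $V$ without and with penalty. Then $\frac12\|e\|^2\le-\lambda\langle\nabla v,\nabla e\rangle\lesssim\lambda4^n\|e\|$, so $\|e\|\lesssim4^{-n}$. □

### 3.3 Univariate constructions

We turn to the lower bound. In this and the next subsection, $1\le k\le n+1$. The first function is invisible on levels below $k$, and has a component of the natural size on every level from $k$ on.

**Lemma 2.** *One has $\|D_p\phi_1\|\gtrsim4^{-p}$ for $p\ne1$. The function $\psi=\phi_{2^k}-4\phi_{2^{k+1}}$ is orthogonal to the quadratic polynomials on each cell of level $k-1$, and $\|D_p\psi\|\gtrsim4^{k-p}$ for all $p\ge k$.*

*Proof.* For large $p$ the first bound follows from the remark after (5). By (6), $Q_p\phi_1$ is a non-zero multiple of $\mathcal I_p\phi_1$. For $p\ge2$ this does not lie in $V_{p-1}$, by strict concavity on $[0,1/2]$. So $D_p\phi_1\ne0$ for all $p\ne1$.

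The orthogonality follows because $\int_0^2y^r\cos(\pi jy)\,dy$ vanishes for $r=0,1$ and equals $4/(\pi j)^2$ for $r=2$. By (6) and symmetry about $1/2$,

$$\|D_p\psi\|^2=\|D_{p-k}\phi_1\|^2+16\|D_{p-k}\phi_2\|^2.$$

It remains to note that $D_1\phi_2\ne0$. □

The next pair of functions produces the spurious terms. Let $A$ denote averaging over $[0,1]$. Put $a_k=2^{-\beta k}$ for $\beta\le1$ and $a_k=1$ for $\beta>1$.

**Lemma 3.** *There are $\theta,F\in C^\infty[0,1]$ with mean zero, with $\theta'$ and $F$ vanishing near $0$ and $1$, such that the following holds for $g_q=Q_q(\theta\,(I-Q_q)F)$.*

1. *$\theta$ satisfies (2) up to a constant, and $\|\theta^{(r)}\|_\infty\lesssim a_k2^{rk}$ for $r\le2$. If $\beta\le1$, then $Q_k\theta=0$.*
2. *$\|F''\|+4^{-k}\|F''''\|\lessapprox1$.*
3. *$\|g_q\|\lessapprox2^{-\tau\max(k,q)}$ for all $q\ge0$.*
4. *$\|(I-A)\sum_{q<k}\xi_qg_q\|\gtrsim2^{-\tau k}\max_q|\xi_q|$ for all real $\xi_q$.*

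*Proof.* For $q\ge k$, part 3 follows from parts 1 and 2 and Lemma 1. So we only need to consider $g_q$ for $q<k$.

Fix a non-zero $\chi\in C_c^\infty(0,1)$ orthogonal to the quadratic polynomials. Extend it periodically and put $\chi_r(x)=\chi(2^rx)$. For $v\in V_r$, let $T_rv$ be the cellwise linear function for which $\chi_r^2T_rv-v$ is orthogonal to the linear functions on each cell of level $r$. By scaling, $\|T_rv\|\lesssim\|v\|$.

*The case $\beta\le1$.* Choose unit vectors $z_r\in W_r$ with mean zero, and put

$$\theta=2^{-\beta k}\chi_k,\qquad F=4^{-k}\chi_k\,T_k(z_0+\dots+z_{k-1}).$$

Parts 1 and 2 follow by scaling. Since $F\perp V_k$, we get $g_q=2^{-\tau k}(z_0+\dots+z_q)$ for $q<k$. This gives parts 3 and 4.

*The case $\beta>1$.* Here $\tau=3$. Let $\theta_0=x-1/2$. We first find $Y_r\in W_{r+1}$ with $\|Y_r\|\lesssim2^r$ such that $z_r=Q_r(\theta_0Y_r)$ is a unit vector in $W_r$ with mean zero. For $r\ge4$, $Y_r$ will be supported in $[1/4,3/4]$.

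The map $Y\mapsto Q_r(\theta_0Y)$ sends $W_{r+1}$ to the functions of mean zero in $V_r$. Both spaces have dimension $2^r$, and the adjoint $v\mapsto D_{r+1}(\theta_0v)$ is injective by (5). So the map is bijective, which provides $Y_0,\dots,Y_3$.

The functions in $V_4$ that vanish at $0$ and $1$ form a space of dimension 15. It contains some $Y\ne0$ satisfying the $9+5$ conditions $Y\perp V_3$ and $\theta_0Y\perp V_2$. By bijectivity, $Q_3(\theta_0Y)\ne0$. Extend $Y$ by zero, and for $r\ge4$ let $Y_r$ be a multiple of $Y(2^{r-3}(x-1/4))$. Then $Y_r\in W_{r+1}$ and $\theta_0Y_r\perp V_{r-1}$. Testing with a rescaled hat function gives $\|Q_r(\theta_0Y_r)\|\gtrsim2^{-r}\|Y_r\|$, so $Y_r$ can be normalised as required.

Fix a smooth $\theta$, independent of $k$, which is odd about $1/2$, equals $\theta_0$ on $[1/4,3/4]$ and is constant near the end points. For $q<k$,

$$\sum_{r<k}Q_q(\theta(I-Q_q)Y_r)=\sum_{q\le r<k}Q_q(\theta Y_r).\tag{9}$$

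This equals $z_q$ if $q\ge4$. We take $\theta$ so close to $\theta_0$ that it differs from $z_q$ by at most $1/16$ in norm if $q\le3$.

It remains to smooth the $Y_r$. For an integer $b\ge1$ put

$$\tilde Y_r=\chi_{r+b}^2T_{r+b}Y_r,\qquad F=8^{-k}\sum_{r<k}\tilde Y_r.$$

Then $\tilde Y_r-Y_r\perp V_{r+b}$, and $\|\tilde Y_r^{(j)}\|\lesssim2^{j(r+b)+r}$ for $j\le4$. Replace $Y_r$ by $\tilde Y_r$ on the left of (9).

If $r\ge q-b$, the change is $Q_q(\theta(\tilde Y_r-Y_r))$. Its norm is $\lesssim2^{q-r-2b}$, because $\|(I-\mathcal I_{r+b})(\theta v)\|\lesssim4^{-r-b}2^q\|v\|$ for $v\in V_q$. If $r<q-b$, the old term is zero, and by Lemma 1 the new one has norm $\lesssim8^{r-q}4^b$. The total change is therefore $\lesssim2^{-b}$.

Choosing $2^b\asymp n$ with a large enough constant gives $\sum_{q<k}\|8^kg_q-z_q\|\le1/2$. Parts 2, 3 and 4 follow. □

### 3.4 Families of approximations

Since the coefficients may be arbitrarily large, a remainder that is small on each grid is not enough. Its differences between levels must be small as well. We therefore treat all levels together.

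Let $X_k$ be the Hilbert space of families $v=(v_k,\dots,v_{6n},v_\infty)$, with $v_l\in L_2(0,1)$ and $v_\infty$ in the domain of $L$, normed by

$$\|v\|_{X_k}^2=\|v_\infty\|^2+16^{-k}\|v_\infty''\|^2+\sum_{l=k}^{6n}16^{l-k}\|v_l-v_\infty\|^2.$$

A single function is identified with the constant family. Put $Q_\infty=I$ and $L_\infty=L$. Part 2 below is a form of the usual error estimate for the semidiscrete heat equation [19].

**Lemma 4.**

1. *Multiplication by $\varphi\in C^2[0,1]$ with $\varphi'(0)=\varphi'(1)=0$ has norm $\lesssim\sum_{r\le2}2^{-rk}\|\varphi^{(r)}\|_\infty$ on $X_k$.*
2. *The operator $v\mapsto(e^{-tL_l}Q_lv_l)_l$ has norm $\lessapprox1$ on $X_k$, uniformly in $t\ge0$.*
3. *For $u$ in the domain of $L^2$,*
$$\|(u-Q_lu)_l\|_{X_k}\lessapprox4^{-k}\|u''\|,\qquad\|(L_lQ_lu)_l\|_{X_k}\lessapprox\|u''\|+4^{-k}\|u''''\|.$$

*Proof.* Part 1 follows from the product rule and $\|v_\infty'\|^2\le\|v_\infty\|\|v_\infty''\|$.

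The bounds after (6) give $|e^{-t\mu_l(j)}-e^{-t\pi^2j^2}|\lesssim4^{-l}j^2$. This uses the mean value theorem for $j\le2^l$ and is trivial for $j>2^l$. Expanding $u$ in cosines and using (6), we obtain

$$\|e^{-tL_l}Q_lu-Q_le^{-tL}u\|\lesssim4^{-l}\|u''\|,\qquad\|L_lQ_lu-Q_lLu\|\lesssim4^{-l}\|u''''\|.$$

Parts 2 and 3 follow from these bounds, the estimate for $I-Q_l$ and the contractivity of the semigroups. □

### 3.5 A lower bound for all coefficients

**Proposition 3.** *Let $\delta=2^{-\gamma n}$. There are a constant $K$, independent of $n$, a function $f\in\mathcal F$, a density $\rho\in\mathcal D_\beta$ with $\|\rho-1\|_\infty\le n^{-4d}$, and a multi-index $\underline k$ with $|\underline k|>n$ and $k_1>\gamma n/2$, with the following property. For $0\le\lambda\le n^{-K}\delta$ and all coefficients supported in $|\underline l|\le6n$,*

$$\delta\lessapprox\Big\|Z\Big(f-\sum c_{\underline l}f_{\underline l}\Big)\Big\|+\delta\max_{\underline l\ge\underline k}|c_{\underline l}|,\qquad Z=I-Q^{(1)}_{k_1-1}.\tag{10}$$

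*Proof.* By linearity it suffices to find $f$ whose mixed derivatives have norm $\lessapprox1$.

For $\beta=2$ take $\rho=1$, $\underline k=(n+1,0,\dots,0)$ and $f=4^{-k_1}\psi(x_1)$, with $\psi$ from Lemma 2 for $k=k_1$. Then $Zf=f$ has norm $\asymp\delta$ and $\|f_{\underline l}\|\le\|f\|$. Also $Zf_{\underline l}=0$ unless $\underline l\ge\underline k$. This gives (10). From now on let $\beta<2$.

*Step 1: the example.* In this proof put $k_j=\lfloor\kappa_jn\rfloor+1$ and $n_j=k_1+\dots+k_j$. By (7),

$$4^{-k_1}\asymp\delta,\qquad2^{-\tau k_j-\beta n_{j-1}}\asymp\delta\quad(j\ge2).\tag{11}$$

Let $\psi_j$, and for $j\ge2$ also $\theta_j,F_j,g_{j,q}$, be the functions of Lemmas 2 and 3 for $k=k_j$, in the variable $x_j$. Put $F_1=4^{-k_1}\psi_1$, which also satisfies part 2 of Lemma 3. With $\epsilon=n^{-K/d}$ and $\eta_j=\epsilon^{d+1-j}$, define

$$f=\sum_{j=1}^dF_j,\qquad\rho=1+\sum_{j=2}^d\sigma_j,\qquad\sigma_j=\eta_j\,2^{-\beta n_{j-1}}\,\psi_1\cdots\psi_{j-1}\,\theta_j .$$

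The factors $2^{-\beta k_i}\psi_i$ and $\theta_j$ are uniformly bounded and satisfy (2) up to a constant. Hence $\rho$ has the stated properties if $K$ is large. Note that $\lambda\le\eta_1\delta$. Until $K$ is fixed in Step 4, all implied constants are independent of it.

*Step 2: reduction of the dimension.* We say that $\underline l$ has class $j$ if $j$ is the first index with $l_j<k_j$, and class $d+1$ if $\underline l\ge\underline k$. Put $\sigma_{d+1}=F_{d+1}=0$, and let $A_{>j}$ average over all $x_i$ with $i>j$.

Let $\underline l$ have class $j\ge2$. We claim that $U_{\underline l}=A_{>j}f_{\underline l}$ is the partial solution, in the remaining variables, for the target $\tilde f$ and the density $1+\sigma$, where

$$\tilde f=F_1+\dots+F_j,\qquad\sigma=\sigma_2+\dots+\sigma_j.$$

To see this, test the Galerkin equation with $v\in V_{\underline l}$ independent of the $x_i$, $i>j$. For $r>j$ the term $\sigma_r$ contains the factor $\psi_j$. Integration in $x_j$ and Lemma 2 give $\int\sigma_rf_{\underline l}v=0$, and $\int\sigma_rF_iv=0$ for $i\ne j$. Integration in $x_r$ gives $\int\sigma_rF_jv=0$. The $F_i$ with $i>j$ have mean zero and drop out. In all other terms, including the penalty, $f_{\underline l}$ can be replaced by its average. This proves the claim.

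*Step 3: expansion of the partial solutions.* Fix a class $2\le j\le d$ and a level $l_j=q<k_j$. We work in the Hilbert tensor product

$$\mathcal X=X_{k_1}\otimes\dots\otimes X_{k_{j-1}}\otimes L_2(0,1).$$

Its elements are families indexed by $l_1,\dots,l_{j-1}$. For $j=d+1$ we omit $q$ and the last factor. Let $\mathbf Q$, $\mathbf L$ and $\mathbf G$ act on the entry $\underline l$ as

$$Q_{\underline l},\qquad L_{\underline l}Q_{\underline l},\qquad(I+\lambda L_{\underline l})^{-1}Q_{\underline l}=\int_0^\infty e^{-t}\bigotimes_ie^{-\lambda tL_{l_i}}Q_{l_i}\,dt,$$

where $L_{\underline l}=\sum_iL^{(i)}_{l_i}$. By Lemma 4, $\|\mathbf Q\|,\|\mathbf G\|\lessapprox1$ and $\|\mathbf G\sigma\|\lessapprox\epsilon$ on $\mathcal X$.

The Galerkin equations read $U=\mathbf G(\tilde f+\sigma(\tilde f-U))$, and each has a unique solution. For large $K$ a Neumann series therefore gives

$$U=\mathbf G\tilde f+(I+\mathbf G\sigma)^{-1}\mathbf G\sigma(\tilde f-\mathbf G\tilde f).\tag{12}$$

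We have $(\mathbf G-\mathbf Q)\tilde f=-\lambda\mathbf G\mathbf L\tilde f$. Its norm is $\lessapprox\lambda$, by Lemma 4 and, in direction $j$, by $\|L_qQ_qF_j\|\lesssim\|F_j''\|$.

Since $\mathbf G=\mathbf G\mathbf Q$, it remains to examine the tensor products $\mathbf Q\sigma_r(I-\mathbf Q)F_i$ with $i,r\le\min(j,d)$. We use (11) and Lemmas 3 and 4.

- For $i>r$ the term vanishes, because $\sigma_r$ does not depend on $x_i$.
- For $i=r<j$ its factor in direction $r$ is the family $(g_{r,l})_{l\ge k_r}$, with entry zero at $\infty$. The term has norm $\lessapprox\eta_r\delta$.
- For $i<r$ its norm is $\lessapprox\eta_r2^{-\beta n_{r-1}}4^{-k_i}a_{k_r}$. If $\beta\le1$, this is $\lessapprox\eta_r\delta$, and for $r=j$ the term vanishes because $Q_q\theta_j=0$. If $\beta>1$, then $3\kappa_r<2\kappa_{r-1}$, so the norm is $\lessapprox2^{-cn}\delta$ for some $c>0$.
- For $i=r=j$ the term is
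$$B=\mathbf QB_0,\qquad B_0=\eta_j2^{-\beta n_{j-1}}\psi_1\cdots\psi_{j-1}\,g_{j,q}.$$

Put $B=0$ for $j=d+1$. We have $\|B\|_{\mathcal X}\lessapprox\eta_j\delta$. Moreover $\mathbf GB-B=-\lambda\mathbf G\mathbf LB_0$ has norm $\lessapprox\lambda4^{k_1}\eta_j\delta\lesssim\epsilon\eta_j\delta$. Since $\eta_r\le\epsilon\eta_j$ for $r<j$, equation (12) becomes

$$U=\mathbf Q\tilde f+B+E,\qquad\|E\|_{\mathcal X}\lessapprox\epsilon\,\eta_j\delta.\tag{13}$$

*Step 4: the terms $B$ cannot cancel.* For $\underline p=(p_1,\dots,p_{j-1})$ with $p_i\ge k_i$, and for $q<k_j$, put

$$w_j(\underline p,q)=\sum_{\underline l:\ l_i\ge p_i\,(i<j),\ l_j=q}c_{\underline l},\qquad N_j=\max_{\underline p,q}|w_j(\underline p,q)|\prod_{i<j}4^{k_i-p_i}.$$

Again $q$ is omitted for $j=d+1$. By the definition of $X_k$, the map $\Delta_{\underline p}:\mathcal X\to L_2$ has norm $\lesssim\prod_{i<j}4^{k_i-p_i}$. For families $v^q\in\mathcal X$, (3) thus gives

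$$\Big\|\sum_{\text{class }j}c_{\underline l}\,v^{l_j}_{\underline l}\Big\|\lessapprox N_j\max_q\|v^q\|_{\mathcal X}.\tag{14}$$

Define the orthogonal projections

$$Z_1=ZA_{>1},\qquad Z_j=\prod_{i<j}\big(I-Q^{(i)}_{k_i-1}\big)\,(I-A^{(j)})\,A_{>j}\quad(2\le j\le d).$$

All of them satisfy $Z_j=Z_jZ$. For $2\le j\le d$, (3) gives

$$Z_j\sum_{\text{class }j}c_{\underline l}B_{\underline l}=\eta_j2^{-\beta n_{j-1}}\sum_{\underline p}\prod_{i<j}D_{p_i}\psi_i\cdot(I-A)\sum_qw_j(\underline p,q)\,g_{j,q}.$$

The terms for different $\underline p$ are orthogonal. By Lemma 2 and part 4 of Lemma 3, the norm is $\gtrsim\eta_j\delta N_j$.

The projection $Z_j$ annihilates $\mathbf Q\tilde f$, which is a sum of univariate functions. By (13) and (14), the terms $E$ contribute $\lessapprox\epsilon\eta_j\delta N_j$. We now fix $K$ so large that this is at most half the contribution of $B$. From here on $\eta_j\gtrapprox1$, and

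$$\Big\|Z_j\sum_{\text{class }j}c_{\underline l}f_{\underline l}\Big\|\gtrapprox\delta N_j,\qquad2\le j\le d.\tag{15}$$

*Step 5: induction over the classes.* Let $e$ be the norm on the right of (10). For $j\ge2$, $Z_j$ annihilates $f$ and all partial solutions of class less than $j$. A class $j'>j$ contributes $\lessapprox\delta N_{j'}$, by (13), (14) and $Z_j=Z_jA_{>j'}$. So (15) gives

$$\delta N_j\lessapprox e+\delta\sum_{j'>j}N_{j'},\qquad2\le j\le d.$$

The projection $Z_1$ annihilates class 1. Furthermore, $Z_1f=F_1$ has norm $\asymp\delta$, and $Z_1\mathbf Q\tilde f=\mathbf QF_1$ has norm $\lessapprox\delta$ in $\mathcal X$. In the same way we obtain

$$\delta\lessapprox e+\delta\sum_{j'\ge2}N_{j'}.$$

Eliminating $N_2,\dots,N_d$ gives $\delta\lessapprox e+\delta N_{d+1}$. Finally, $N_{d+1}\lessapprox\max_{\underline l\ge\underline k}|c_{\underline l}|$. □

### 3.6 The order of convergence

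**Theorem 1.** *Let $d\ge2$ and $0\le\beta\le2$, and let $\gamma$ be given by (1).*

1. *For all $f\in\mathcal F$, $\rho\in\mathcal D_\beta$ and $0\le\lambda\le16^{-n}$, one has $\|f-f_n^o\|\lessapprox2^{-\gamma n}$.*
2. *For every large $n$ and every $\lambda\ge0$ there are $f\in\mathcal F$ and $\rho\in\mathcal D_\beta$ with*
$$\inf_c\Big\|f-\sum_{|\underline l|\le n}c_{\underline l}f_{\underline l}\Big\|\gtrapprox2^{-\gamma n}.$$

*Proof.* For $\lambda\le16^{-n}$ the energy norm is equivalent to $\|\cdot\|$ on $V_n^s$. Part 1 thus follows from (4) and Proposition 2.

For $\lambda\le n^{-K}2^{-\gamma n}$, part 2 follows from Proposition 3, since no grid with $|\underline l|\le n$ satisfies $\underline l\ge\underline k$.

For larger $\lambda$ take $\rho=1$ and, up to a constant factor, $f=1+\phi_1(x_1)$. With $\mu_p=\mu_p(1)$, (6) gives

$$f_{\underline l}=1+\frac{Q_{l_1}\phi_1}{1+\lambda\mu_{l_1}}.$$

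Put $b_0=1+\lambda\mu_0$ and $b_p=\lambda(\mu_p-\mu_{p-1})$. Then $b_1=0$, because $\mu_0=\mu_1=12$. Define

$$\Phi=-1+\sum_{p\le n,\ p\ne1}b_p\frac{D_p\phi_1}{\|D_p\phi_1\|^2}.$$

This function is orthogonal to every $f_{\underline l}$, and $\langle\Phi,f\rangle=\lambda\mu_n$. Lemma 2 gives $\|\Phi\|\lessapprox1+\lambda$. The distance of $f$ from the span is therefore $\gtrapprox\lambda/(1+\lambda)\gtrapprox2^{-\gamma n}$. □

For comparison, consider the classical coefficients with $\lambda=0$. Proposition 1 gives an error $\lessapprox2^{-\beta n}$, and this is sharp. Take $f=\phi_2(x_2)$ and $\rho=1+\eta2^{-\beta n}\psi(x_1)\phi_2(x_2)$, with $k=n$ in Lemma 2 and a small constant $\eta$. Then $f_{\underline l}=Q_{\underline l}f$ except for $\underline l=n\underline e_1$, which has coefficient one. On that grid $Q_{\underline l}f=0$ and $Q_{\underline l}\rho f_{\underline l}=\frac12\eta2^{-\beta n}Q_n\psi$. By orthogonality, the error is at least $\|f_{n\underline e_1}\|\gtrsim2^{-\beta n}$.

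## 4 Case of a finite number of data

In this section $\lambda=0$, so that only the discretisation regularises. The data are *noisy* if the $\varepsilon_s$ are independent standard normal variables, independent of the points. They are *exact* if $\varepsilon_s=0$.

A level $n$ is *admissible* if $2^n\le m(\log m)^{-8d}$. Up to the logarithm, this is the rule of one data point per element recommended in [9]. "With high probability" means with probability tending to one as $m\to\infty$, uniformly in $f$ and $\rho$.

### 4.1 The sampling error

We use the matrix Chernoff inequality [20], as applied to least squares in [6]. Suppose that $\|v\|_\infty^2\le M\int\rho v^2$ on a space $V$, and let $0<\epsilon<1$. Then

$$\Big|\frac1m\sum_sv(\underline x_s)^2-\int\rho v^2\Big|\le\epsilon\int\rho v^2\quad\text{for all }v\in V\tag{16}$$

holds with probability at least $1-2\dim V\exp(-m\epsilon^2/(3M))$. For $V_n^s$ one has $M\lesssim2^nn^{d-1}$. So for admissible $n$, (16) holds with high probability with $\epsilon=(\log m)^{-3d}$.

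Let $V$ be $V_n^s$ or one of its partial spaces, and let $K_V$ be the kernel of the $L_2$ projection onto $V$. Define $\hat M_V$ on $V$ by $\langle\hat M_Vu,v\rangle=\frac1m\sum_su(\underline x_s)v(\underline x_s)$. The normal equations give

$$\hat f_V-f_V=\hat M_V^{-1}\zeta_V,\qquad\zeta_V=\frac1m\sum_s\big(y_s-f_V(\underline x_s)\big)K_V(\cdot,\underline x_s).\tag{17}$$

The summands are independent and have mean zero. Hence

$$\mathbb E\|\zeta_V\|^2\lessapprox\frac{2^n}m\big(\mathbb E\varepsilon_1^2+\|f-f_V\|^2\big).$$

By Markov's inequality and (16), with high probability $\|\hat f_V-f_V\|^2$ obeys a bound of the same form for all these $V$. Combining this with (4) and Proposition 2 gives the following.

**Proposition 4.** *Let $f\in\mathcal F$ and $\rho\in\mathcal D_\beta$, and let $n$ be admissible. For noisy or exact data, with high probability,*

$$\|f-\hat f_n^o\|\lessapprox2^{-\gamma n}+\sqrt{2^n/m},\qquad\|f-\hat f^s_n\|\lessapprox4^{-n}+\sqrt{2^n/m}.$$

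*For exact data one also has $\|f-\hat f_n^s\|\lessapprox4^{-n}$ and $\|f-\hat f_n^o\|\lessapprox4^{-n/d}$.*

For the last bound, take for $g$ in (4) the partial solution on a most isotropic grid with $|\underline l|=n$. The term $\sqrt{2^n/m}$ is the $L_2$ counterpart of the sampling term conjectured in [9, (7)].

Coefficients that depend on the data might use the sampling errors to cancel each other, or to cancel the deterministic error. The next lemma excludes both.

**Lemma 5.** *Let $n$ be the largest admissible level and $k\gtrsim\log m$. Put $Z=I-Q^{(1)}_{k-1}$ and $\Lambda=\{\underline l:|\underline l|\le n,\ l_1\ge k\}$. Consider either of the following cases.*

- *(a) The data are noisy, $f\in\mathcal F$, $\|\rho-1\|_\infty\le(\log m)^{-3d}$, and $b_{\underline l}=1$.*
- *(b) The data are exact, $f=x_1^2+\dots+x_d^2$, $\rho=1$, and $b_{\underline l}=4^{-\min_il_i}$.*

*Put $s_{\underline l}=b_{\underline l}\sqrt{2^{|\underline l|}/m}$. With high probability, all coefficients supported in $|\underline l|\le n$ satisfy*

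$$\Big\|Z\Big(f-\sum c_{\underline l}f_{\underline l}\Big)\Big\|+\max_{\underline l\in\Lambda}|c_{\underline l}|s_{\underline l}\lessapprox\Big\|f-\sum c_{\underline l}\hat f_{\underline l}\Big\|.$$

*Proof.* Write $\Gamma=\max_\Lambda|c_{\underline l}|s_{\underline l}$ and $\zeta_{\underline l}=\zeta_{V_{\underline l}}$. For a single observation $(\underline x,y)$ put $r_{\underline l}=y-f_{\underline l}(\underline x)$.

*Moments.* In both cases $\mathbb E[r_{\underline l}^4\mid\underline x]\lesssim b_{\underline l}^4$. In case (a), $f$ is bounded, and $Q_{\underline l}$ has norm at most $3^d$ on $L_\infty$ by [5]. So the identity $f_{\underline l}=Q_{\underline l}f+Q_{\underline l}((\rho-1)(f-f_{\underline l}))$ bounds $f_{\underline l}$ uniformly. In case (b),

$$r_{\underline l}=\sum_i4^{-l_i}B_2(2^{l_i}x_i),$$

where $B_2$ is the 1-periodic extension of $t^2-t+1/6$.

*The expected size.* Let $D_{\underline p}(\cdot,\cdot)$ be the kernel of $D_{\underline p}$. For fixed coefficients we claim that

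$$\mathbb E\Big\|Z\sum c_{\underline l}\zeta_{\underline l}\Big\|^2=\frac1m\sum_{p_1\ge k}\mathbb E\Big[D_{\underline p}(\underline x,\underline x)\Big(\sum_{\underline l\ge\underline p}c_{\underline l}r_{\underline l}\Big)^2\Big]\gtrsim\Gamma^2.\tag{18}$$

The equality follows from the orthogonality of the $W_{\underline p}$. In case (a) the noise alone makes the expectation for $\underline p$ at least a constant times $2^{|\underline p|}w(\underline p)^2$. As $c_{\underline l}=\sum_S(-1)^{|S|}w(\underline l+\underline e_S)$, (18) follows.

In case (b) the inner sum has the form $\sum_i\varphi_i(x_i)$. With $h=2^{-p_i}$ and $u_i(\underline p)=w(\underline p)-w(\underline p+\underline e_i)$, the function $\varphi_i$ is $u_i(\underline p)h^2B_2(x/h)$ plus a function of period $h/2$. If $x$ has the local coordinate $t\in[0,1/2]$ in a cell of level $p_i$, then

$$\varphi_i(x+h/2)-\varphi_i(x)=u_i(\underline p)\,h^2\,(t-1/4).$$

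The function $D_{\underline p}(\underline x,\underline x)/\dim W_{\underline p}$ is a product of probability densities $\omega_i$, which are quadratic on each cell. By compactness, every quadratic polynomial $\omega\ge0$ on $[0,1]$ satisfies

$$\int_0^{1/2}\min\big(\omega(t),\omega(t+1/2)\big)(t-1/4)^2\,dt\gtrsim\int_0^1\omega.$$

Pairing $x$ with $x+h/2$ thus shows that the variance of $\varphi_i$ under $\omega_i$ is $\gtrsim16^{-p_i}u_i(\underline p)^2$. The variances add, so the expectation for $\underline p$ is $\gtrsim2^{|\underline p|}\sum_i16^{-p_i}u_i(\underline p)^2$. Now choose $i$ with $l_i$ minimal and use $c_{\underline l}=\sum_{S\not\ni i}(-1)^{|S|}u_i(\underline l+\underline e_S)$. This proves (18).

*Concentration.* The function $Z\zeta_{\underline l}$ is the mean of $m$ independent copies of the centred variable $Y_{\underline l}=r_{\underline l}\,ZK_{V_{\underline l}}(\cdot,\underline x)$. This variable satisfies

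$$\mathbb E\|Y_{\underline l}\|^4\lesssim b_{\underline l}^4\,4^{|\underline l|},\qquad\mathbb E\langle Y_{\underline l},u\rangle^2\lesssim b_{\underline l}^2\|u\|^2\quad(u\in L_2).$$

Separating equal and distinct sample indices gives, for $\underline l,\underline l'\in\Lambda$,

$$\operatorname{Var}\langle Z\zeta_{\underline l},Z\zeta_{\underline l'}\rangle\lesssim s_{\underline l}^2s_{\underline l'}^2\,(m^{-1}+2^{-k}).$$

Let $\Pi$ be the orthogonal projection onto the span of $Zf$ and the $Zf_{\underline l}$. This space is deterministic and has dimension $\lesssim(\log m)^d$. Hence $\mathbb E\|\Pi Z\zeta_{\underline l}\|^2\lessapprox2^{-k}s_{\underline l}^2$.

Put $\epsilon=(\log m)^{-3d}$, and note that $|\Lambda|\lesssim(\log m)^d$. By (16) and the inequalities of Chebyshev and Markov, with high probability the following hold for all $\underline l,\underline l'\in\Lambda$:

- $\langle Z\zeta_{\underline l},Z\zeta_{\underline l'}\rangle$ is within $\epsilon s_{\underline l}s_{\underline l'}$ of its mean;
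- $\|\Pi Z\zeta_{\underline l}\|\le\epsilon s_{\underline l}$ and $\|\zeta_{\underline l}\|\le(\log m)^ds_{\underline l}$;
- $\|\hat M_{V_{\underline l}}^{-1}-I\|\lesssim\epsilon$.

This event does not involve the coefficients. On it, (18) gives $\|Z\sum c_{\underline l}\zeta_{\underline l}\|\gtrsim\Gamma$ for all coefficients at once. Since $Z$ annihilates the grids outside $\Lambda$, (17) gives

$$\Big\|(I-\Pi)Z\Big(\sum c_{\underline l}\hat f_{\underline l}-f\Big)-Z\sum c_{\underline l}\zeta_{\underline l}\Big\|\lesssim(\log m)^{-d}\,\Gamma.$$

Therefore $\Gamma\lesssim\|f-\sum c_{\underline l}\hat f_{\underline l}\|$. The rest of the claim follows from $\|Z\sum c_{\underline l}(\hat f_{\underline l}-f_{\underline l})\|\lessapprox\Gamma$. □

### 4.2 Rates for noisy and for exact data

Let $\mathcal E_m$ be the $L_2$ distance of $f$ from the span of all $\hat f_{\underline l}$ with $|\underline l|$ admissible. This is the error of the best combination, chosen with knowledge of $f$, $\rho$ and the data.

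**Theorem 2.** *Let the data be noisy, $d\ge2$ and $0\le\beta\le2$, and put $\nu=\lceil\log_2m/(2\gamma+1)\rceil$.*

1. *For all $f\in\mathcal F$ and $\rho\in\mathcal D_\beta$, with high probability $\|f-\hat f^o_\nu\|\lessapprox m^{-\gamma/(2\gamma+1)}$.*
2. *For every large $m$ there are $f\in\mathcal F$ and $\rho\in\mathcal D_\beta$ such that with high probability $\mathcal E_m\gtrapprox m^{-\gamma/(2\gamma+1)}$.*

*Proof.* Part 1 follows from Proposition 4.

For part 2 take $f$, $\rho$ and $\underline k$ from Proposition 3 with $\nu$ in place of $n$. Then $\delta=2^{-\gamma\nu}\asymp m^{-\gamma/(2\gamma+1)}$, and all admissible levels are at most $5\nu$. Case (a) of Lemma 5 applies with $k=k_1$. For $\underline l\ge\underline k$ one has $s_{\underline l}\ge\sqrt{2^\nu/m}\ge\delta$. So both terms on the right of (10) are $\lessapprox\|f-\sum c_{\underline l}\hat f_{\underline l}\|$. □

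We finally consider exact values at uniformly distributed points, the sampling model of [9, Section 3.2]. Here the density causes no difficulty, and the loss is due to the randomness of the points alone.

**Theorem 3.** *Let the data be exact, $\rho=1$, $d\ge2$ and $d'=\min(d,5)$.*

1. *There is an admissible $n$ such that for all $f\in\mathcal F$, with high probability $\|f-\hat f_n^o\|\lessapprox m^{-2/d'}$.*
2. *For $f=x_1^2+\dots+x_d^2$, with high probability $\mathcal E_m\gtrapprox m^{-2/d'}$.*

*Proof.* For part 1 use Proposition 4 with $\beta=2$. Take $2^n\asymp m^{1/5}$ if $d\ge5$, and the largest admissible $n$ otherwise.

For part 2 put $M=\log_2m$ and $k=\lceil M/d'\rceil$, and apply case (b) of Lemma 5. For $\underline l\in\Lambda$ one has $\min_il_i\le(|\underline l|-k)/(d'-1)$, so

$$\log_2s_{\underline l}\ge-\frac{2(|\underline l|-k)}{d'-1}+\frac{|\underline l|-M}2\ge-\frac{2(M-k)}{d'-1}\ge-2k.$$

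The second inequality uses $|\underline l|\le M$ and $2/(d'-1)\ge1/2$.

Here $f_{\underline l}=Q_{\underline l}f$. Applying $D_k^{(1)}$ and (5) gives

$$\Big\|Z\Big(f-\sum c_{\underline l}f_{\underline l}\Big)\Big\|\gtrsim4^{-k}\Big|1-\sum_{\Lambda}c_{\underline l}\Big|.$$

By Lemma 5, every combination therefore has an error

$$\gtrapprox4^{-k}\Big(\Big|1-\sum_\Lambda c_{\underline l}\Big|+\max_\Lambda|c_{\underline l}|\Big)\gtrapprox4^{-k}\asymp m^{-2/d'}.\qquad\square$$

## 5 Conclusions

In the settings considered here the opticom attains, up to logarithms, the best worst case rate possible for a linear combination of partial solutions. For noisy data and a density with two mixed derivatives this is the sparse grid rate, and the classical coefficients attain it too. For rougher densities the opticom has a strictly higher order than the classical technique, and at a given level it needs no knowledge of $\beta$. It still falls short of the sparse grid solution by a power of the mesh size, and no common value of the gradient penalty closes the gap. As $d\to\infty$, $\gamma$ tends to $\beta$, so the advantage over the classical coefficients disappears.

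For exact data at random points the loss occurs already for the uniform density and a quadratic polynomial. For $d\le5$ no combination has a better rate than a single isotropic grid. For $d\ge5$ none has a better rate than the classical technique achieves with noisy data.

We have not determined the powers of the logarithms, and the examples for Theorems 1 and 2 depend on $n$ or $m$. The results for finite $m$ do not cover a positive penalty, and we do not address the $H^1$ bound conjectured in [9]. All lower bounds concern a single combination step. They do not apply to iterative schemes which solve the partial problems again for the residual.
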